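# The limit null distribution of a Fourier–Stein test for normality in growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ebner, Henze and Strieder proved that their affine invariant statistic $T_{n,a}$ for testing $d$-variate normality has a weighted chi-square limit null distribution if $d$ is fixed, and they asked for limit laws when $d$ grows with the sample size $n$. For each fixed weight parameter $a>0$, we determine these laws in the whole range $d\le n-2$. The weighted chi-square approximation is valid if and only if $(\log n-\kappa_2d)/\sqrt d\to\infty$, where $4\kappa_2=\log(1+2/a)-2/(a+2)$. In higher dimensions stable laws appear, first skewed to the right and then to the left. If $\min(d,n-d)/\log n\to\infty$, no shifting and rescaling yields a non-degenerate limit, but a logarithmic transform of the statistic has a Gumbel limit. Stable and normal limits return when $n-d=O(\log n)$.

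## 1 Introduction

Many multivariate procedures are justified only for normal data, and they are often applied when the number of variables is large. One then needs to know whether the large-sample theory of a test for normality still describes that test. Let $X,X_1,\dots,X_n$ be i.i.d. random vectors in $\mathbb R^d$, and let $H_0$ be the hypothesis that $X$ has a non-degenerate normal law. With the sample mean $\overline X_n$ and $S_n=n^{-1}\sum_j(X_j-\overline X_n)(X_j-\overline X_n)^\top$, put
$$Y_j=S_n^{-1/2}(X_j-\overline X_n),\qquad \psi_n(t)=\frac1n\sum_{j=1}^ne^{\mathrm it^\top Y_j}.$$
The characteristic function $\psi(t)=e^{-\|t\|^2/2}$ is determined by the Stein-type equation $\nabla\psi(t)+t\psi(t)=0$. This led Ebner, Henze and Strieder [11] to reject $H_0$ for large values of
$$T_{n,a}=n\int_{\mathbb R^d}\|\nabla\psi_n(t)+t\psi(t)\|^2e^{-a\|t\|^2}\,dt,\qquad a>0 .$$
Their main limit theorem (Theorem 3.1 and Corollary 3.2 of [11]) gives, under $H_0$ and for fixed $d$,
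$$T_{n,a}\xrightarrow{\mathcal D}T^{(d)}_{\infty,a},\tag{1.1}$$
where $T^{(d)}_{\infty,a}$ is a sum of independent $\chi^2_1$ variables with positive weights. In their Section 7 they ask whether a shifted and rescaled version of $T_{n,a}$ has a non-trivial limit when $d\to\infty$, for instance when $d/n$ converges.

We extend (1.1) to arbitrary dimensions $d=d_n\le n-2$. The statistic is constant for $d=n-1$ and undefined for $d\ge n$. Corollary 3.3 gives a necessary and sufficient condition for the approximation (1.1) to remain valid. The table lists the limit laws for $d\to\infty$. In it, $\kappa=\lim(\log n)/d$, and $0<\kappa_0<\kappa_2$ depend only on $a$.

| Regime | Limit law after shifting and rescaling | Result |
|---|---|---|
| $\kappa_2\le\kappa\le\infty$ | normal | Theorem 3.1 a) |
| $\kappa_0<\kappa<\kappa_2$ | stable, skewed to the right | Theorem 3.1 b) |
| $\kappa=\kappa_0$ | convolution of the two adjacent types | Theorem 3.1 c) |
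| $0<\kappa<\kappa_0$ | stable and skewed to the left, or normal | Theorem 3.1 d) |
| $\min(d,n-d)/\log n\to\infty$ | none; Gumbel after a logarithm | Theorem 4.1 |
| $n-d=O(\log n)$ | stable and skewed to the left, or normal | Theorem 4.2 |

Every sequence $(d_n)$ has a subsequence to which (1.1) or one of these theorems applies.

Weighted $L^2$-tests for normality are surveyed in [10]. For the related BHEP test, the limit null distribution in fixed dimension is studied in [15], and its eigenvalues have recently been determined, see [9, 13]. Other tests, designed for high dimensions, are proposed in [3, 6]. Transitions from normal to stable limits are known for sums of independent random exponentials, see [1, 5]. The work closest to ours is that of Biroli and Mézard [4], who found such a transition for a kernel density estimator at a single point when $\log n$ is proportional to $d$. A critical window like that of our Theorem 3.2 occurs in [2] for counts of non-Pareto points. Poisson limits for U-statistics are treated in [7, 17], and extreme interpoint distances in high dimensions in [14].

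We use the truncation method of [1, 5], the Poisson approximation idea of [7, 17], and Tikhomirov's [18] differential equation for characteristic functions. The additional difficulty here is that $T_{n,a}$ contains a dependent sum over pairs and a sum over single observations. These compete in some regimes and cancel in others, and both involve the estimated mean and covariance matrix.

Section 2 decomposes $T_{n,a}$ and defines the critical constants. Section 3 treats $d=O(\log n)$, Section 4 treats all higher dimensions, and Section 5 lists open questions. The longer proofs are collected in Appendix A.

Throughout, $H_0$ holds and $a>0$ is fixed. By affine invariance we take $X\sim\mathrm N_d(0,\mathrm I_d)$. Limits refer to $n\to\infty$, possibly along a subsequence, and dependence on $n$ is often suppressed. Positive constants $C,\delta$ do not depend on $n$ or $d$. We write $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$, denote the standard normal distribution function by $\Phi$, and put
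$$b=4a+2,\qquad N=n-1,\qquad \nu=n-1-d,\qquad R_j=\|Y_j\|^2 .$$

## 2 Basic properties of the statistic in growing dimension

For a symmetric kernel $f$, let $\bar f(x)=\mathbb Ef(x,X)$, $f_{ij}=f(X_i,X_j)$ and $\mathbb Ef=\mathbb Ef_{12}$. Define
$$g(x,y)=e^{-\|x-y\|^2/(4a)},\qquad k(x,y)=x^\top y\,g(x,y).$$
Completing the square gives, for $p>0$,
$$\mathbb Eg(x,X)^p=\Big(1+\frac p{2a}\Big)^{-d/2}e^{-p\|x\|^2/(4a+2p)},\qquad \mathbb E\big[|x^\top X|\,g(x,X)^p\big]\le(1+\|x\|)^2\,\mathbb Eg(x,X)^p, \tag{2.1}$$
and
$$m(x):=\bar k(x)=\frac{\|x\|^2}{2a+1}\,\bar g(x),\qquad \mu:=\mathbb Ek=\frac d{2a+2}\Big(1+\frac1a\Big)^{-d/2}.$$
Theorem 2.1 of [11] states that $(a/\pi)^{d/2}T_{n,a}=n^{-1}\sum_{i,j}k(Y_i,Y_j)-2\sum_jm(Y_j)+n\mu$. Since $\sum_jR_j=nd$, we obtain
$$W_n:=\Big(\frac a\pi\Big)^{d/2}T_{n,a}-d=P_n-Q_n+n\mu,\qquad P_n=\frac1n\sum_{i\ne j}k(Y_i,Y_j),\quad Q_n=2\sum_jm(Y_j). \tag{2.2}$$

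**Lemma 2.1.** *The matrix $\Pi=(Y_i^\top Y_j/n)_{i,j}$ is the orthogonal projection onto a uniformly distributed $d$-dimensional subspace of $(1,\dots,1)^\perp\subset\mathbb R^n$. The variables $R_j/N$ and $\|Y_i-Y_j\|^2/(2n)$, $i\ne j$, have the law $\mathrm{Beta}(d/2,\nu/2)$. The vector $(N-R_j)_j$ is distributed as $(R_j)_j$ for a normal sample of size $n$ in dimension $\nu$.*

**Proof.** The matrix $\Pi$ projects onto the span of the columns of the centred data matrix. These are independent standard normal vectors in the $N$-dimensional space $(1,\dots,1)^\perp$. Hence $u^\top\Pi u\sim\mathrm{Beta}(d/2,\nu/2)$ for each unit vector $u$ of that space, which gives the second claim. The complementary projection in that space is uniform of rank $\nu$ and has diagonal entries $(N-R_j)/n$. ∎

The sizes of $Q_n$ and $P_n$ are governed by
$$\Lambda_1(p)=\frac1d\log\mathbb E\bar g(X)^p=-\frac p2\log\Big(1+\frac1{2a}\Big)-\frac12\log\Big(1+\frac p{2a+1}\Big),$$
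$$\Lambda_2(p)=\frac1d\log\mathbb Eg^p=-\frac12\log\Big(1+\frac pa\Big).$$
Note that $\Lambda_1(1)=\Lambda_2(1)$. Let $I(x)=(x-1-\log x)/2$. For $\kappa\in(0,\infty)$, define $x_1,x_2\in(0,1)$ and $x_3>1$ by $I(x_1)=I(x_3)=\kappa$ and $I(x_2)=2\kappa$, and put
$$\alpha_1=(2a+1)\Big(\frac1{x_1}-1\Big),\qquad\alpha_2=a\Big(\frac1{x_2}-1\Big),\qquad\alpha_3=(2a+1)\Big(1-\frac1{x_3}\Big).$$
These are increasing functions of $\kappa$. For $\kappa=\infty$ we set $\alpha_3=2a+1$. The index $\alpha_2$ takes the values $1$ and $2$ at
$$\kappa_1=\frac12I\Big(\frac a{a+1}\Big),\qquad\kappa_2=\frac12I\Big(\frac a{a+2}\Big)=\frac14\Big(\log\Big(1+\frac2a\Big)-\frac2{a+2}\Big).$$
We shall need the inequalities
$$2\Lambda_2(1)<\Lambda_1(2)<\Lambda_2(2),\tag{2.3}$$
$$\frac12\log\frac{(a+2)^2}{(a+1)(a+3)}<\kappa_2<\Lambda_2(2)-2\Lambda_2(1).\tag{2.4}$$
The three terms in (2.3) equal $-\frac12\log(1+2/a+c/a^2)$ with $c=1,\frac34,0$. With $v=1/(a+2)$, those in (2.4) equal $\sum_{j\ge2}c_jv^j/j$ with $c_j=\mathbf 1\{j\text{ even}\}$, $c_j=2^{j-2}$ and $c_j=2^{j-1}-1$. This proves both chains.

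Next, let
$$\gamma_1(\kappa)=\min_{0<p\le2}\frac{\kappa+\Lambda_1(p)}p,\qquad\gamma_2(\kappa)=\min_{0<p\le2}\frac{2\kappa+\Lambda_2(p)}p-\kappa .$$
The expression $p\Lambda_i'(p)-\Lambda_i(p)$ equals $I\big(\frac{2a+1}{2a+1+p}\big)$ for $i=1$ and $I\big(\frac a{a+p}\big)$ for $i=2$. Hence the unique minimiser is $p=\min(\alpha_i,2)$, and
$$\gamma_1=-\frac12\log\Big(1+\frac1{2a}\Big)-\frac{x_1}b\quad\text{if }\alpha_1\le2,\qquad\gamma_2=-\kappa-\frac{x_2}{2a}\quad\text{if }\alpha_2\le2.\tag{2.5}$$
Put $\gamma_0=\gamma_1(0+)=\Lambda_1'(0)$. The bound $\log(1+u)<u$ and the strict convexity of $\Lambda_1$ give
$$\gamma_2(0+)=-\frac1{2a}<\gamma_0<\Lambda_2(1).\tag{2.6}$$

**Lemma 2.2.** *The function $\gamma_2-\gamma_1$ is strictly increasing on $(0,\kappa_1]$ and has a zero $\kappa_0\in(0,\kappa_1)$.*

**Proof.** Strict convexity of $I$ gives
$$I\big((1+x_2)/2\big)<\kappa\qquad(0<\kappa<\infty).\tag{2.7}$$
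Thus $x_1<(1+x_2)/2$. For $\kappa\le\kappa_1$ this yields $\alpha_1>(2a+1)\alpha_2/(2a+\alpha_2)\ge\alpha_2$, and so
$$\gamma_2'=\frac2{\alpha_2}-1\ge\frac1{\alpha_2}>\frac1{\min(\alpha_1,2)}=\gamma_1'.$$
The difference is negative near $0$ by (2.6). At $\kappa_1$ we have $\alpha_1>1$, whence $\gamma_1<\kappa_1+\Lambda_1(1)=\gamma_2$. ∎

**Lemma 2.3.** *If $\log n=o(d)$, then*
$$\max_j|R_j/d-1|=o_{\mathbb P}(1),\qquad \frac1d\log Q_n=\gamma_0+o_{\mathbb P}(1),\qquad \frac1d\log|P_n|\le-\frac1{2a}+o_{\mathbb P}(1).$$

**Proof.** A variable $B\sim\mathrm{Beta}(d/2,\nu/2)$ is a quotient of a $\chi^2_d$ and a $\chi^2_N$ variable. Chernoff's bound gives $\mathbb P(|NB/d-1|>\varepsilon)\le4e^{-\delta d}$ with $\delta=\delta(\varepsilon)$. By Lemma 2.1 and a union bound, $R_j/d\to1$ and $\|Y_i-Y_j\|^2/d\to2$ in probability, uniformly in $i\ne j$. Insert this in (2.2). ∎

## 3 The limit null distribution of $T_{n,a}$ for $d=O(\log n)$

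Let $\pi_\alpha(dz)=\alpha z^{-\alpha-1}dz$ on $(0,\infty)$. For $0<\alpha<2$, let $V_\alpha$ have the right-skewed stable law given by
$$\mathbb Ee^{\mathrm isV_\alpha}=\exp\int_0^\infty\big(e^{\mathrm isz}-1-\mathrm isz\mathbf 1\{z\le1\}\big)\,\pi_\alpha(dz).$$
For $\alpha\ge2$, let $V_\alpha$ be standard normal.

Suppose that $d\to\infty$ and $(\log n)/d\to\kappa\in(0,\infty]$. Let $t_1$ and $t_2$ be the quantiles of $\chi^2_d$ of orders $1/n$ and $1/\binom n2$, except that $t_2=0$ if $\kappa=\infty$. The scales of $Q_n$ (for $\kappa<\infty$) and of $P_n$ are
$$c_{n,1}=\begin{cases}\frac{2t_1}{2a+1}\big(1+\frac1{2a}\big)^{-d/2}e^{-t_1/b},&\alpha_1<2,\\[2pt] \big(4n\,\mathbb E[m(X)^2;\|X\|^2\ge t_1]\big)^{1/2},&\alpha_1\ge2,\end{cases}$$
$$c_{n,2}=\begin{cases}n^{-1}(d-t_2)\,e^{-t_2/(2a)},&\kappa<\kappa_2,\\[2pt] \big(2\,\mathbb E[k_{12}^2;\|X_1-X_2\|^2\ge2t_2]\big)^{1/2},&\kappa\ge\kappa_2.\end{cases}$$
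The centring constants are
$$\beta_n=\begin{cases}n\mu+\frac{\alpha_2}{1-\alpha_2}c_{n,2}-2n\,\mathbb E[m(X);\|X\|^2\ge t_1],&\kappa<\kappa_1,\\[2pt]-(n-1)\,\mathbb E[k_{12};\|X_1-X_2\|^2<2t_2],&\kappa_1\le\kappa<\kappa_2.\end{cases}$$

**Theorem 3.1.** *Let $d\to\infty$ and $(\log n)/d\to\kappa\in(0,\infty]$.*

*a) If $\kappa\ge\kappa_2$, then $W_n/c_{n,2}\xrightarrow{\mathcal D}\mathrm N(0,1)$.*

*b) If $\kappa_0<\kappa<\kappa_2$, then $(W_n-\beta_n)/c_{n,2}\xrightarrow{\mathcal D}V_{\alpha_2}$.*

*c) If $\kappa=\kappa_0$ and $c_{n,2}/(c_{n,1}+c_{n,2})\to\omega$, then*
$$\frac{W_n-\beta_n}{c_{n,1}+c_{n,2}}\xrightarrow{\mathcal D}\omega V_{\alpha_2}-(1-\omega)V_{\alpha_1},$$
*where $V_{\alpha_1}$ and $V_{\alpha_2}$ are independent.*

*d) If $\kappa<\kappa_0$, then $(W_n-\beta_n)/c_{n,1}\xrightarrow{\mathcal D}-V_{\alpha_1}$.*

The proof is in Appendix A.4. In b), the fluctuations come from the closest pairs of observations. In d) with $\alpha_1<2$, they come from the observations closest to the centre.

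For small $a$, part d) contains a second normal phase. Indeed, $\alpha_1=2$ at $\kappa=I\big(\frac{2a+1}{2a+3}\big)$. As $a\to0$, this point stays bounded while $\kappa_1\to\infty$. At this point $\gamma_2$ is of order $-1/a$ and $\gamma_1$ is of order $\log a$, so it lies below $\kappa_0$.

The next result describes the transition at $\kappa_2$ on a scale that does not depend on $n$. Put
$$\sigma_d^2=\frac{2d^2}{(a+2)^2}\Big(\frac a{a+2}\Big)^{d/2},\qquad\vartheta_n=\frac{\log n-\kappa_2d}{\sqrt d}.$$

**Theorem 3.2.** *If $d\to\infty$, $d\le n-2$ and $\vartheta_n\to\vartheta\in[-\infty,\infty]$, then*
$$\frac{W_n}{\sigma_d}\xrightarrow{\mathcal D}\mathrm N\Big(0,\ \Phi\big(\sqrt2\,(a+2)\,\vartheta\big)\Big),$$
*where $\mathrm N(0,0)$ is the point mass at zero.*

This is proved in Appendix A.5. It determines exactly how far (1.1) extends.

**Corollary 3.3.** *For an arbitrary sequence $1\le d=d_n\le n-2$,*
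$$\sup_x\big|\mathbb P(T_{n,a}\le x)-\mathbb P(T^{(d)}_{\infty,a}\le x)\big|\to0\quad\Longleftrightarrow\quad\vartheta_n\to\infty .$$
*If $\vartheta_n\to-\infty$, the test that takes its critical value from $T^{(d)}_{\infty,a}$ at a nominal level below $1/2$ has size tending to zero.*

**Proof.** By passing to subsequences, we may assume that $d$ is constant, or that $d\to\infty$ and $\vartheta_n\to\vartheta\in[-\infty,\infty]$. In the first case both statements hold, by (1.1) and Pólya's theorem.

Hence for each $d$ we can choose $n(d)\ge e^{d^2}$, increasing in $d$, for which the supremum is at most $1/d$. Theorem 3.2 along these pairs shows that
$$\big((a/\pi)^{d/2}T^{(d)}_{\infty,a}-d\big)/\sigma_d\xrightarrow{\mathcal D}\mathrm N(0,1)\qquad(d\to\infty).$$
In the second case, the limit in Theorem 3.2 agrees with this one exactly when $\vartheta=\infty$. It is degenerate at zero when $\vartheta=-\infty$. ∎

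For $a=0.5,\,1,\,2,\,5,\,10$, the values of $\kappa_2$ are $0.2024,\ 0.1080,\ 0.0483,\ 0.0127,\ 0.0039$.

## 4 Limit behavior of $T_{n,a}$ in higher dimensions

Now let $\log n=o(d)$. The first result includes the case $d/n\to\tau\in(0,1)$. Let $u_n/N$ be the $1/n$-quantile of $\mathrm{Beta}(d/2,\nu/2)$, and put
$$s_n=\sqrt{\frac{d\nu}{N\log n}},\qquad\Gamma_n=\frac{2a+1}{2d}\Big(1+\frac1{2a}\Big)^{d/2}\Big(d+n\mu-\Big(\frac a\pi\Big)^{d/2}T_{n,a}\Big).$$

**Theorem 4.1.** *If $\min(d,\nu)/\log n\to\infty$, then $\mathbb P(\Gamma_n>0)\to1$ and*
$$b\log\Gamma_n=-\min_jR_j+O_{\mathbb P}(1),\qquad\frac{b\log\Gamma_n+u_n}{s_n}\xrightarrow{\mathcal D}G,$$
*where $\mathbb P(G\le x)=\exp(-e^{-x})$. No sequence of non-random affine transformations of $T_{n,a}$ has a non-degenerate limit law.*

For fixed $a$ and $\tau\in(0,1)$, the question in [11] therefore has a negative answer, and a logarithm is needed. Since $s_n\to\infty$, the theorem also shows that under $H_0$ the exactly calibrated test is asymptotically equivalent to rejecting when the smallest Mahalanobis distance is large.

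Affine normalisations work again near the upper end of the range of $d$.

**Theorem 4.2.** *Let $\nu=n-1-d\ge1$ be constant or tend to infinity, and let $(\log n)/\nu\to\kappa\in(0,\infty]$. Then there are constants $\beta_n'$ and $c_n'>0$ such that*
$$(T_{n,a}-\beta_n')/c_n'\xrightarrow{\mathcal D}-V_{\alpha_3}.$$

If $n-d$ is constant, for example, the limit is normal for $a\ge1/2$ and stable with index $2a+1$ for $a<1/2$. The two theorems are proved in Appendices A.6 and A.7.

## 5 Summary and outlook

For each fixed $a$, we have obtained the limit null distribution of $T_{n,a}$ in all growth regimes of the dimension, together with the exact range of validity of the weighted chi-square approximation. We have not treated weight parameters that vary with $n$, rates of convergence, or alternatives to $H_0$. In view of Theorem 4.1, it would be useful to know how fast $a$ must grow for the statistic to depend on more than one extreme observation when $d$ is proportional to $n$.

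## A Proofs

### A.1 Auxiliary results

**Decomposition of double sums.** For a symmetric kernel $f$, let $\hat f(x,y)=f(x,y)-\bar f(x)-\bar f(y)+\mathbb Ef$ and $U_n(f)=n^{-1}\sum_{i\ne j}\hat f_{ij}$. Hoeffding's decomposition reads
$$\frac1n\sum_{i\ne j}f_{ij}=N\,\mathbb Ef+\frac{2N}n\sum_j\big(\bar f(X_j)-\mathbb Ef\big)+U_n(f),\qquad\mathbb EU_n(f)^2=\frac{2N}n\mathbb E\hat f^2\le\frac{2N}n\mathbb Ef^2.\tag{A.1}$$
A superscript $0$ indicates that each $Y_j$ is replaced by $X_j$. By (A.1),
$$W_n^0=U_n(k)+\mu-Q_n^0/n=U_n(k)+O_{\mathbb P}(\mu).\tag{A.2}$$

**Polynomial factors.** If $d\to\infty$, $0\le Z\le C$ and $\mathbb EZ\le Ce^{cd}$, then for each fixed $r$
$$\mathbb E\big[(1+\|X_1\|+\dots+\|X_4\|)^rZ\big]\le e^{cd+o(d)}.\tag{A.3}$$
This follows from Hölder's inequality with an arbitrarily large exponent on the first factor, whose moments grow polynomially in $d$.

**Residuals.** With $\tilde x=(x^\top,1)^\top$ we have $Y_j=X_j+\Delta_n\tilde X_j$, where $\Delta_n=(S_n^{-1/2}-\mathrm I_d,\,-S_n^{-1/2}\overline X_n)$. In Frobenius norm, $\mathbb E\|n^{-1}\sum_jX_jX_j^\top-\mathrm I_d\|^2=d(d+1)/n$, and $\mathbb E\|\overline X_n\|^2=d/n$. These identities and Chernoff's bound give
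$$\|\Delta_n\|=O_{\mathbb P}(d/\sqrt n),\qquad\max_j\|X_j\|^2=O_{\mathbb P}(\log n)\qquad\text{if }d=O(\log n).\tag{A.4}$$

**Chi-square tails.** Let $D\sim\chi^2_q$, where $q\to\infty$. Let $c>0$ and $(\log M)/q\to\lambda$. We consider two cases.

- *Lower case:* $\lambda\in(0,\infty)$, $M\,\mathbb P(D\le t)=1$, $\xi=(t-D)/c$, and $x<1$ solves $I(x)=\lambda$.
- *Upper case:* $\lambda\in(0,\infty]$, $M\,\mathbb P(D\ge t)=1$, $\xi=(D-t)/c$, and $x\in(1,\infty]$ solves $I(x)=\lambda$.

In both cases put $\alpha=c\,|1/x-1|/2$.

**Lemma A.1.** *We have $t/q\to x$. There are $\alpha^{(n)}\to\alpha$ such that the density $\varphi_n$ of $\xi$ satisfies*
$$M\varphi_n(s)\to\alpha e^{-\alpha s},\qquad M\varphi_n(s)\le Ce^{-\alpha^{(n)}s}\qquad(s\in\mathbb R).\tag{A.5}$$
*In the lower case, $qI(t/q)=\log M+O(\log q)$.*

**Proof.** Cramér's theorem gives $t/q\to x$. The $\chi^2_q$ density has logarithmic derivative $(q/2-1)/r-1/2$ at $r$. Hence $\log\varphi_n$ is concave, and its derivative tends to $-\alpha$ locally uniformly. With $\alpha^{(n)}=-(\log\varphi_n)'(0)$, the ratio $\varphi_n(s)/\varphi_n(0)$ is at most $e^{-\alpha^{(n)}s}$ and tends to $e^{-\alpha s}$. Integration over $s>0$ gives $M\varphi_n(0)\to\alpha$, and (A.5) follows. In the lower case, Stirling's formula gives $\log\varphi_n(0)=-qI(t/q)+O(\log q)$. ∎

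We apply the lemma to variables
$$\zeta=(1+\varepsilon_n\xi+\eta)\,e^\xi,\tag{A.6}$$
where $\varepsilon_n\to0$ and $\eta$ is independent of $\xi$ with $\mathbb E\eta^2\to0$. For $K\le0$, bounded continuous $\phi$ and $r\in\{1,2\}$, dominated convergence gives
$$M\,\mathbb E[\phi(\zeta);\xi>K]\to\int_{e^K}^\infty\phi\,d\pi_\alpha,\qquad M\,\mathbb E[\zeta^r;K<\xi\le0]\to\int_{e^K}^1z^r\,\pi_\alpha(dz).\tag{A.7}$$
The bound in (A.5) also yields
$$\lim_{K\to-\infty}\limsup_nM\,\mathbb E[|\zeta|^r;\xi\le K]=0\ \text{ if }r>\alpha,\qquad M\,\mathbb E[|\zeta|;\xi>0]=O(1)\ \text{ if }\alpha>1.\tag{A.8}$$
Put $v_n=1$ if $\alpha<2$, and $v_n^2=M\,\mathbb E[\zeta^2;\xi\le0]$ if $\alpha\ge2$. In the latter case $v_n\to\infty$ by (A.7).

Let $C_K$ be the sum of the points above $e^K$ of a Poisson process with intensity $\pi_\alpha$. Characteristic functions show that, for $\alpha<2$,
$$C_K-\int_{e^K}^1z\,\pi_\alpha(dz)\xrightarrow{\mathcal D}V_\alpha\qquad(K\to-\infty).\tag{A.9}$$
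Finally, any $M$ variables $\xi_j$ with a common density obeying (A.5), independent or not, satisfy
$$\sum_je^{p\xi_j}=O_{\mathbb P}(1)\qquad(p>\alpha).\tag{A.10}$$
Indeed, for each $L$ we have $M\,\mathbb P(\xi>L)\to e^{-\alpha L}$, and $M\,\mathbb E[e^{p\xi};\xi\le L]$ is bounded.

### A.2 The sum over single observations

In this subsection the sample has dimension $q$. We take $M=n$, $c=b$ and $D_j=\|X_j\|^2$ in Lemma A.1, and define
$$F(r)=re^{-r/b},\quad\ell=te^{-t/b},\quad\zeta_j=(D_j/t)e^{\xi_j}\qquad\text{in the lower case},$$
$$F(r)=(1-r/N)e^{r/b},\quad\ell=e^{t/b},\quad\zeta_j=e^{\xi_j}\qquad\text{in the upper case}.$$
Both choices of $\zeta_j$ have the form (A.6). Put $w(X_j)=(\zeta_j-\mathbb E[\zeta;\xi\le0])/v_n$ and $B_n=\sum_jw(X_j)$.

**Lemma A.2.** *We have $B_n\xrightarrow{\mathcal D}V_\alpha$, $\ n\,\mathbb E\min(1,w(X)^2)=O(1)$, and*
$$\sum_jF(R_j)/\ell=\sum_j\zeta_j+o_{\mathbb P}(v_n).$$

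**Proof.** The second claim follows from $n\,\mathbb P(\xi>0)=1$ and $n\,\mathbb E[\zeta^2;\xi\le0]=O(v_n^2)$. If $\|\Delta_n\|\le1$, then $|R_j-D_j|\le3\|\Delta_n\|(1+D_j)$. By (A.4), this is $o_{\mathbb P}(1)$ uniformly in $j$. The mean value theorem gives
$$\sum_j|F(R_j)/\ell-\zeta_j|\le O_{\mathbb P}(q/\sqrt n)\sum_j(1+D_j)^2e^{\xi_j}.\tag{A.11}$$

Let $\alpha<2$, and choose $p\in(\max(\alpha,1),2)$. By (A.10) and Hölder's inequality, $\sum_je^{\xi_j}=O_{\mathbb P}(n^{1-1/p})$. So (A.11) is $O_{\mathbb P}(n^{1/2-1/p}\log^3n)=o_{\mathbb P}(1)$. By independence and (A.7), $\sum_j\zeta_j\mathbf 1\{\xi_j>K\}\xrightarrow{\mathcal D}C_K$. The variance of the remaining sum is controlled by (A.8). Now (A.7) and (A.9) give $B_n\xrightarrow{\mathcal D}V_\alpha$.

Let $\alpha\ge2$. Below, upper signs refer to the lower case. Under the law tilted by $e^{3\xi/2}$, the variable $D$ is distributed as $(1\pm3/b)^{-1}\chi^2_q$. This is well defined, since $b\ge2\alpha\ge4$ in the upper case. As $1/x=1\pm2\alpha/b$, the tilted probability of $\{\xi\le0\}$ tends to one. Moreover, $\zeta\ge e^\xi$ on that event. Therefore
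$$v_n/\sqrt n\ge\|e^\xi\mathbf 1\{\xi\le0\}\|_{L^{3/2}}\sim\|e^\xi\|_{L^{3/2}}=e^{\delta q}\,\mathbb Ee^\xi .$$
Here $\delta>0$, because the quotient of the two norms of $e^\xi$ is the $q$th power of its value for $q=1$.

Also $\mathbb E[(1+D)^2e^\xi]\le Cq^2\,\mathbb Ee^\xi$. It follows that (A.11) is $O_{\mathbb P}(q^3e^{-\delta q}v_n)$ and that $n(\mathbb E[\zeta;\xi\le0])^2=o(v_n^2)$. The variables $\zeta_j\mathbf 1\{\xi_j\le0\}$ are uniformly bounded, $v_n\to\infty$, and $\sum_j\zeta_j\mathbf 1\{\xi_j>0\}=O_{\mathbb P}(1)$. Lindeberg's theorem completes the proof. ∎

In the lower case with $q=d$ and $\lambda=\kappa$, we have $\alpha=\alpha_1$, and the lemma gives
$$Q_n=2n\,\mathbb E[m(X);\|X\|^2\ge t_1]+c_{n,1}\big(B_n+o_{\mathbb P}(1)\big),\qquad c_{n,1}=e^{d\gamma_1+o(d)}.\tag{A.12}$$
For $\alpha_1<2$, the rate of $c_{n,1}$ is (2.5). For $\alpha_1\ge2$, we have $c_{n,1}^2\le4n\,\mathbb Em(X)^2=e^{2d\gamma_1+o(d)}$. If $\alpha_1>2$, tilting by $e^{2\xi}$ shows that this bound is asymptotically exact. If $\alpha_1=2$, the matching lower bound follows from $v_n\to\infty$ and (2.5).

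### A.3 The sum over pairs

Let $(\log n)/d\to\kappa\in(0,\infty)$. The variables $D_{ij}=\|X_i-X_j\|^2/2$ and $D'_{ij}=\|X_i+X_j\|^2/2$ are independent and $\chi^2_d$-distributed, and $k_{ij}=\frac12(D'_{ij}-D_{ij})e^{-D_{ij}/(2a)}$. We use the lower case of Lemma A.1 with $M=\binom n2$ and $c=2a$. Then $t=t_2$, $\alpha=\alpha_2$ and $\xi_{ij}=(t_2-D_{ij})/(2a)$. Put
$$\ell_n=\frac{d-t_2}n\,e^{-t_2/(2a)},\qquad\zeta_{ij}=\frac{2k_{ij}}{n\ell_n}=\Big(1+\frac{2a\,\xi_{ij}}{d-t_2}+\frac{D'_{ij}-d}{d-t_2}\Big)e^{\xi_{ij}}.$$
Thus $\zeta_{ij}$ has the form (A.6), and $P_n^0=\ell_n\sum_{i<j}\zeta_{ij}$. By (2.5), $\ell_n=e^{d\gamma_2+o(d)}$ for $\kappa\le\kappa_2$.

The first lemma will show that close pairs do not share an observation.

**Lemma A.3.** *Let $J(x)=n\,\mathbb E[e^{\alpha\xi_{12}}\mid X_1=x]$. For some $p\in(1,2)$,*
$$n\,\mathbb E\big[(1+\|X\|)^4J(X)^p\big]\to0 .$$

**Proof.** By (2.1), the left side equals $e^{d\Psi(p)+o(d)}$, where
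$$\Psi(p)=\kappa+p\Big(\kappa+\frac{\alpha x_2}{2a}-\frac12\log\Big(1+\frac\alpha{2a}\Big)\Big)-\frac12\log\Big(1+\frac{p\alpha}{2a+\alpha}\Big).$$
Using $x_2=a/(a+\alpha)$, we find $\Psi(1)=2\kappa-I(x_2)=0$ and $\Psi'(1)=I((1+x_2)/2)-\kappa$. The latter is negative by (2.7). ∎

Fix $K\le0$. Split $k=k^>+k^\le$ according to whether $\xi_{12}>K$ or $\xi_{12}\le K$, and put $A_n=\sum_{i<j}\zeta_{ij}\mathbf 1\{\xi_{ij}>K\}$. Let $B_n$ be as in (A.12).

**Lemma A.4.** *We have $(A_n,B_n)\xrightarrow{\mathcal D}(C_K,V_{\alpha_1})$ with independent components, where $C_K$ is formed with $\alpha=\alpha_2$. If $\alpha_2\ge1$, then*
$$U_n(k^>)/\ell_n=A_n-\mathbb EA_n+o_{\mathbb P}(1).$$

**Proof.** For bounded continuous real $\phi$, put $z_{ij}=\phi(\zeta_{ij})\mathbf 1\{\xi_{ij}>K\}$ and $Z=\sum_{i<j}z_{ij}$. Fix $u\in\mathbb R$, and let $\chi(s)=\mathbb Ee^{\mathrm isZ+\mathrm iuB_n}$. By exchangeability,
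$$\chi'(s)=\mathrm iM\,\mathbb E\big[z_{12}e^{\mathrm isZ+\mathrm iuB_n}\big].$$
Let $Z^-$ and $B^-$ be the corresponding sums over the indices $3,\dots,n$. Let $E$ be the event that $\max(\xi_{1j},\xi_{2j})>K$ for some $j\ge3$. Outside $E$, we have $Z=z_{12}+Z^-$.

Markov's inequality gives $\mathbb P(\xi_{12}>K\mid X_1)\le CJ(X_1)/n$. Conditioning on the shared observation and using Lemma A.3, we get
$$M\,\mathbb P(\xi_{12}>K,\,E)\le Cn\,\mathbb E[J\min(1,J)]\le Cn\,\mathbb EJ^p\to0 .$$
Since $p/(p-1)\ge2$, Hölder's inequality and Lemma A.2 give
$$M\,\mathbb E\big[\min(1,|w(X_1)|);\xi_{12}>K\big]\le C(n\,\mathbb EJ^p)^{1/p}\big(n\,\mathbb E\min(1,w^2)\big)^{1-1/p}\to0 .$$
Hence $(Z,B_n)$ may be replaced by $(z_{12}+Z^-,B^-)$ in the formula for $\chi'$, with error $o(1)$. The pair $(Z^-,B^-)$ is independent of $z_{12}$ and differs from $(Z,B_n)$ by $o_{\mathbb P}(1)$. Since $M\,\mathbb E|z_{12}|$ is bounded, we obtain, uniformly in $s\in[0,1]$,
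$$\chi'(s)=\mathrm iM\,\mathbb E[z_{12}e^{\mathrm isz_{12}}]\,\chi(s)+o(1).$$
Solving this equation and using (A.7) yields
$$\chi(1)=\chi(0)\exp\int_{e^K}^\infty(e^{\mathrm i\phi}-1)\,d\pi_\alpha+o(1).$$
Take for $\phi$ a multiple of $z\mapsto\max(-L,\min(z,L))$. For $L>1$, this clipping alters a summand of $A_n$ with probability at most $L^{-\alpha}+o(1)$. Letting $L\to\infty$ proves the first claim.

If $\alpha\ge1$, then $e^\xi\le Ce^{\alpha\xi}$ on $\{\xi>K\}$. So (2.1) gives $|\overline{k^>}(x)|/\ell_n\le C(1+\|x\|)^2J(x)$. For independent centred variables and $1\le p\le2$, the inequality $\mathbb E|\sum_jZ_j|^p\le2\sum_j\mathbb E|Z_j|^p$ holds, see [19]. By Lemma A.3, the linear term in (A.1) for $f=k^>$ is therefore $o_{\mathbb P}(\ell_n)$. This is the second claim. ∎

### A.4 Proof of Theorem 3.1

For $\kappa<\infty$, (A.4) shows that replacing the $X_j$ by the $Y_j$ changes all inner products by $O_{\mathbb P}(d^2/\sqrt n)$, uniformly. Hence
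$$|P_n-P_n^0|\le O_{\mathbb P}\Big(\frac{d^3}{\sqrt n}\Big)\,\frac1n\sum_{i\ne j}g_{ij},\qquad|Q_n-Q_n^0|\le O_{\mathbb P}\Big(\frac{d^3}{\sqrt n}\Big)\sum_j\bar g(X_j).\tag{A.13}$$
Taking expectations of the two sums gives
$$W_n-W_n^0=O_{\mathbb P}\big(e^{d(\kappa/2+\Lambda_2(1))+o(d)}\big).\tag{A.14}$$
We write $\alpha=\alpha_2$ and distinguish three cases. In the first two, $c_{n,2}=\ell_n$.

**Case 1: $0<\kappa<\kappa_1$.** Here $\alpha<1$, so that $\mathbb E(\sum_{i\ne j}g_{ij})^\alpha\le n^2e^{d\Lambda_2(\alpha)}$. Thus $n^{-1}\sum_{i\ne j}g_{ij}=O_{\mathbb P}(e^{d\gamma_2+o(d)})$, and (A.13) gives $P_n-P_n^0=o_{\mathbb P}(\ell_n)$. Lemma A.4, (A.8) with $r=1$, and (A.9) yield
$$\Big(\frac{P_n}{c_{n,2}}-\frac\alpha{1-\alpha},\ B_n\Big)\xrightarrow{\mathcal D}(V_{\alpha_2},V_{\alpha_1})$$
with independent components. By (A.12) and Lemma 2.2, $c_{n,2}/c_{n,1}$ tends to $0$ for $\kappa<\kappa_0$ and to $\infty$ for $\kappa>\kappa_0$. Now (2.2) and (A.12) give c), d), and b) for $\kappa<\kappa_1$.

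**Case 2: $\kappa_1\le\kappa<\kappa_2$.** The function $\gamma_2(\kappa)-\kappa/2-\Lambda_2(1)$ is a minimum of affine functions and hence concave. It equals $\kappa_1/2$ at $\kappa_1$. It is positive at $\kappa_2$ by (2.4), since $\gamma_2(\kappa_2)=\Lambda_2(2)/2$. So it is positive on $[\kappa_1,\kappa_2]$, and (A.2) and (A.14) give $W_n=U_n(k)+o_{\mathbb P}(\ell_n)$.

Since $\beta_n=-\ell_nM\,\mathbb E[\zeta;\xi>0]$, Lemma A.4 yields
$$\frac{W_n-\beta_n}{\ell_n}=A_n-M\,\mathbb E[\zeta;K<\xi\le0]+\frac{U_n(k^\le)}{\ell_n}+o_{\mathbb P}(1).$$
By (A.1), the third term has second moment at most $M\,\mathbb E[\zeta^2;\xi\le K]$. Letting $n\to\infty$ and then $K\to-\infty$, we obtain the rest of b) from (A.7)–(A.9).

**Case 3: $\kappa_2\le\kappa\le\infty$.** If $\kappa<\infty$, take $K=0$ and $f=k^\le$. Then $c_{n,2}\sim\ell_nv_n$ with $v_n\to\infty$, and $U_n(k^>)=O_{\mathbb P}(\ell_n)$ by Lemma A.4 and (A.8). If $\kappa=\infty$, take $f=k$. In either case
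$$c_{n,2}^2=2\,\mathbb Ef^2,\qquad U_n(k)=U_n(f)+o_{\mathbb P}(c_{n,2}).$$

*Step 1: the scale.* Put $x_*=a/(a+2)$. Tilting by $e^{-D/a}$ gives, for independent $\chi^2_d$ variables $D$ and $D'$,
$$c_{n,2}^2=\tfrac12x_*^{d/2}\,\mathbb E\big[(D'-x_*D)^2;x_*D\ge t_2\big]=\sigma_d^2\big(\mathbb P(x_*D\ge t_2)+o(1)\big).\tag{A.15}$$
If $\kappa>\kappa_2$, then $\lim t_2/d<x_*$, and so $c_{n,2}\sim\sigma_d$. If $\kappa=\kappa_2$, then $\ell_n\le c_{n,2}\le2\sigma_d$ for large $n$, and the two bounds have the same exponential rate. Hence in all cases
$$c_{n,2}^2=e^{d\Lambda_2(2)+o(d)}.\tag{A.16}$$

*Step 2: the central limit theorem.* By (2.1), (A.3) and (2.3), $\mathbb E\bar f(X)^2\le e^{d\Lambda_1(2)+o(d)}=o(c_{n,2}^2)$. So $h=\hat f$ satisfies $2\,\mathbb Eh^2\sim c_{n,2}^2$. According to de Jong [8, Proposition 3.2], $U_n(f)/c_{n,2}\xrightarrow{\mathcal D}\mathrm N(0,1)$ provided that
$$n^{-2}\,\mathbb Eh_{12}^4,\qquad n^{-1}\,\mathbb E[h_{12}^2h_{13}^2],\qquad\mathbb E[h_{12}h_{23}h_{34}h_{41}]$$
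are all $o(c_{n,2}^4)$. It suffices to check this with $f$ in place of $h$. For the first two terms, this follows from Jensen's inequality. The third is the fourth power of the Schatten 4-norm of the integral operator with kernel $h$. That operator is a compression of the one with kernel $f$, and so its norm is no larger.

For the first term and $\kappa=\infty$, use $\mathbb Ek^4\le Cd^4$ and (A.16). For $\kappa<\infty$, note that $\zeta$ is, given $\xi$, an affine function of $D'$, whose kurtosis is bounded. On $\{\xi\le0\}$ we therefore have
$$\mathbb E[\zeta^4\mid\xi]\le C\big(\mathbb E[\zeta^2\mid\xi]\big)^2\le C\,\mathbb E[\zeta^2\mid\xi].$$
It follows that $n^{-2}\,\mathbb Ef^4/c_{n,2}^4\le C/v_n^2\to0$.

For the other two terms, Gaussian integration gives
$$\mathbb E[g_{12}^2g_{13}^2]=\Big(\frac{(a+1)(a+3)}{a^2}\Big)^{-d/2},\qquad\mathbb E[g_{12}g_{23}g_{34}g_{41}]=\Big(\Big(1+\frac1a\Big)^2\Big(1+\frac2a\Big)\Big)^{-d/2}.$$
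The second formula uses that the Laplacian of the 4-cycle has eigenvalues $0,2,2,4$. By (A.3), these expressions times $e^{o(d)}$ bound the corresponding expectations for $f$. We compare them with $c_{n,2}^4=(1+2/a)^{-d}e^{o(d)}$. The second term is negligible by the left inequality in (2.4). The third is negligible because $(1+1/a)^2>1+2/a$.

*Step 3: the estimated parameters.* It remains to prove $W_n-W_n^0=o_{\mathbb P}(c_{n,2})$, since $\mu=o(c_{n,2})$ in (A.2). For $\Delta\in\mathbb R^{d\times(d+1)}$, let $x^\Delta=x+\Delta\tilde x$ and
$$H_\Delta(x,y)=\hat k(x^\Delta,y^\Delta)+\frac{\mu-m(x^\Delta)-m(y^\Delta)}{n-1}.$$
The sum $n^{-1}\sum_{i\ne j}H_\Delta(X_i,X_j)$ equals $W_n$ at $\Delta=\Delta_n$ and $W_n^0$ at $\Delta=0$. We expand it at $0$, with a remainder of fixed order $L$. The number of terms is polynomial in $d$.

For $\|\Delta\|\le1$, each partial derivative of $H_\Delta$ of order $L$ is bounded by $C(1+\|x\|+\|y\|)^{2L+2}$. By (A.4), the remainder is $O_{\mathbb P}(d^Cn^{1-L/2})$. Since $n\ge e^{\kappa_2d/2}$ eventually, this is $o_{\mathbb P}(c_{n,2})$ if $L$ is large enough.

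Let $\rho$ be a partial derivative of $H_\Delta$ at $\Delta=0$ of order $l$, where $1\le l<L$. Then
$$|\rho(x,y)|\le C(1+\|x\|+\|y\|)^{2l+2}\big(g(x,y)+\bar g(x)+\bar g(y)\big).$$
By (A.3), uniformly over these derivatives,
$$|\mathbb E\rho|\le e^{d\Lambda_2(1)+o(d)},\qquad\mathbb E\bar\rho(X)^2=\mathbb E[\rho_{12}\rho_{13}]\le e^{d\Lambda_1(2)+o(d)},\qquad\mathbb E\rho^2\le e^{d\Lambda_2(2)+o(d)}.$$
For $l=1$, the first bound gains a factor $1/n$. Indeed, $\mathbb E\hat k(x,X)=0$ for all $x$, so $\mathbb E\nabla_x\hat k(x,X)=0$, and the first summand of $H_\Delta$ contributes nothing to $\mathbb E\rho$. Thus (A.1) gives, for every such $l$,
$$n^{-l/2}\,\mathbb E\Big|\frac1n\sum_{i\ne j}\rho_{ij}\Big|\le e^{o(d)}\Big(e^{d\Lambda_2(1)}+e^{d\Lambda_1(2)/2}+n^{-1/2}e^{d\Lambda_2(2)/2}\Big).$$
By (2.3) and (A.16), the right side is $O(e^{-\delta d}c_{n,2})$. Each monomial of degree $l$ in the entries of $\Delta_n$ is bounded by $\|\Delta_n\|^l=O_{\mathbb P}(d^ln^{-l/2})$. Summing over the polynomially many terms proves the claim, and hence a). ∎

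### A.5 Proof of Theorem 3.2

By passing to subsequences, we may assume $(\log n)/d\to\kappa\in[0,\infty]$. If $\kappa>\kappa_2$, then $\vartheta=\infty$ and $c_{n,2}\sim\sigma_d$, and Theorem 3.1 a) applies.

Let $\kappa=\kappa_2$. Lemma A.1 gives $t_2/d\to x_*$ and
$$d\big(I(t_2/d)-I(x_*)\big)=2\vartheta_n\sqrt d+O(\log d).$$
Since $I'(x_*)=-1/a$, we get $(t_2-x_*d)/\sqrt d\to-2a\vartheta$. The central limit theorem for $D\sim\chi_d^2$ yields $\mathbb P(x_*D\ge t_2)\to\Phi(\sqrt2(a+2)\vartheta)$. Now use (A.15) and Theorem 3.1 a).

Let $\kappa<\kappa_2$, so that $\vartheta=-\infty$. We must show $W_n=o_{\mathbb P}(\sigma_d)$, where $\sigma_d=e^{d\Lambda_2(2)/2+o(d)}$. On $(0,\kappa_2)$ we have $\gamma_2<\Lambda_2(2)/2$, because the minimiser in the definition of $\gamma_2$ is less than $2$.

- If $\kappa_1<\kappa<\kappa_2$, then $\beta_n=O(\ell_n)$ by (A.8). Thus $W_n=O_{\mathbb P}(e^{d\gamma_2+o(d)})$.
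- If $0<\kappa\le\kappa_1$, then $\mathbb E|W_n^0|\le e^{d(\kappa+\Lambda_2(1))+o(d)}$ by (A.3), and $\kappa+\Lambda_2(1)\le\gamma_2(\kappa_1)$. The error (A.14) is smaller than this bound.
- If $\kappa=0$, then Lemma 2.3 and (2.6) give $W_n=O_{\mathbb P}(e^{d\Lambda_2(1)+o(d)})$, and (2.3) applies. ∎

### A.6 Proof of Theorem 4.1

Put $q=\min(d,\nu)$, $\varsigma^2=2d\nu/N\in[q,2q]$ and $\xi_j=(u_n-R_j)/s_n$. Then $s_n=\varsigma/\sqrt{2\log n}\to\infty$. Let $\mathcal J$ be the interval with centre $d$ and half-width $q^{3/4}(\log n)^{1/4}$. This half-width is $o(q)$, and its ratio to $\varsigma\sqrt{\log n}$ tends to infinity.

*Step 1: one observation.* The density $f(r)\propto r^{d/2-1}(N-r)^{\nu/2-1}$ of $R_1$ is log-concave, with mode $r_0=d+O(1)$. Uniformly on $\mathcal J$,
$$(\log f)'(r)=-\frac{(N-4)(r-r_0)}{2r(N-r)}=-(1+o(1))\frac{r-r_0}{\varsigma^2}.$$
We integrate this relation and use log-concavity outside $\mathcal J$. This gives $\mathbb P(R_1\notin\mathcal J)=o(n^{-l})$ for every $l$, and
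$$\mathbb P\big(R_1\le r_0-z\varsigma\sqrt{2\log n}\big)=n^{-z^2+o(1)}\qquad(z>0).$$
Hence $u_n=r_0-(1+o(1))\varsigma\sqrt{2\log n}$. The logarithmic derivative of the density of $\xi_1$ therefore tends to $-1$ locally uniformly. As in Lemma A.1, (A.5) holds with $M=n$ and $\alpha=1$. In particular, $n\,\mathbb P(\xi_1>s)\to e^{-s}$.

*Step 2: several observations.* Fix $l\ge2$. Let $U$ be the $n\times l$ matrix whose columns are the normalised projections of the first $l$ coordinate vectors onto $(1,\dots,1)^\perp$. Then $R_j=N(U^\top\Pi U)_{jj}$ and $U^\top U=\mathrm I_l+O(1/n)$. Put $\tilde U=U(U^\top U)^{-1/2}$ and $B=N\tilde U^\top\Pi\tilde U$. Since $B$ has spectral norm at most $N$,
$$|R_j-B_{jj}|\le C,\qquad j\le l.\tag{A.17}$$
By Lemma 2.1, $B/N$ has the matrix beta law, see [16, Section 3.3]. That is, $B$ has a density proportional to
$$\det(B)^{(d-l-1)/2}\det(N\mathrm I_l-B)^{(\nu-l-1)/2}$$
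on the set where both matrices are positive definite. Each $B_{jj}$ has density $f$.

Write $B_{jj}=r_j$ and $B_{ij}=\sqrt{d\nu/N}\,z_{ij}$ for $i<j$. Then
$$\det B=\det(\mathrm I_l+E)\prod_jr_j,\qquad\det(N\mathrm I_l-B)=\det(\mathrm I_l+E')\prod_j(N-r_j).$$
Here $E$ and $E'$ have zero diagonal and off-diagonal entries $B_{ij}/\sqrt{r_ir_j}$ and $-B_{ij}/\sqrt{(N-r_i)(N-r_j)}$. With $\|z\|^2=\sum_{i<j}z_{ij}^2$, we have, uniformly for $r_1,\dots,r_l\in\mathcal J$,
$$d\operatorname{tr}E^2+\nu\operatorname{tr}E'^2=(2+o(1))\|z\|^2 .$$
For fixed $z$ it follows that, uniformly on $\mathcal J^l$,
$$\det(\mathrm I_l+E)^{(d-l-1)/2}\det(\mathrm I_l+E')^{(\nu-l-1)/2}\to e^{-\|z\|^2/2}.$$
On the support of the density, the eigenvalues of each of $E$ and $E'$ lie in $(-1,l-1]$ and sum to zero. On that interval, $\log(1+y)\le y-y^2/(2l^2)$. So the last product is at most $e^{-\delta\|z\|^2}$, and $z$ can be integrated out by dominated convergence.

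The factor $\prod_j(r_j(N-r_j))^{-(l-1)/2}$ is asymptotically constant on $\mathcal J^l$. Consequently, the joint density of $B_{11},\dots,B_{ll}$ equals $C_n(1+o(1))\prod_jf(r_j)$ uniformly on $\mathcal J^l$, for some constants $C_n$. Both the joint law and the product law give $\mathcal J^l$ probability $1-o(n^{-l})$, and so $C_n\to1$. With Step 1, (A.17) and $s_n\to\infty$, we obtain
$$n^l\,\mathbb P(\xi_1>s,\dots,\xi_l>s)\to e^{-ls}.$$
By exchangeability, the factorial moments of $\#\{j:\xi_j>s\}$ converge to those of the Poisson law with mean $e^{-s}$. Hence $\xi^*=\max_j\xi_j\xrightarrow{\mathcal D}G$.

*Step 3: conclusion.* By (2.2), (2.6) and Lemma 2.3,
$$\Gamma_n=(1+o_{\mathbb P}(1))\sum_je^{-R_j/b}=(1+o_{\mathbb P}(1))\,e^{-\min_jR_j/b}\sum_je^{s_n(\xi_j-\xi^*)/b}.$$
For large $n$, the last sum lies between $1$ and $e^{-2\xi^*}\sum_je^{2\xi_j}$, which is $O_{\mathbb P}(1)$ by (A.10). This proves the assertions on $\Gamma_n$.

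Let $q_n(p)$ denote the $p$-quantile of $\Gamma_n$. Since $s_n\to\infty$, the Gumbel limit implies that $q_n(p_1)>0$ eventually and $q_n(p_2)/q_n(p_1)\to\infty$ for $0<p_1<p_2<1$. Thus
$$\frac{q_n(p_3)-q_n(p_2)}{q_n(p_2)-q_n(p_1)}\to\infty\qquad(0<p_1<p_2<p_3<1).$$
Suppose that affine images of $T_{n,a}$, and hence of $\Gamma_n$, had a non-degenerate limit. After passing to a subsequence and changing sign, we may take the maps of $\Gamma_n$ to be increasing. Choose continuity points $p_1<p_2<p_3$ of the limiting quantile function, with different values at $p_1$ and $p_2$. The displayed quotient would then have a finite limit, a contradiction. ∎

### A.7 Proof of Theorem 4.2

Here $d\sim n$. With $F(r)=(1-r/N)e^{r/b}$, we have
$$Q_n=C_n\sum_jF(N-R_j),\qquad C_n=\frac{2N}{2a+1}\Big(1+\frac1{2a}\Big)^{-d/2}e^{-N/b}=e^{d\gamma_0+o(d)}.$$
By Lemma 2.3 and (2.6), $P_n/C_n=o_{\mathbb P}(1)$. By Lemma 2.1, it therefore suffices to prove the following statement for a normal sample of dimension $\nu$: the sum $\sum_jF(R_j)$, suitably centred and divided by constants tending to infinity, converges in law to $V_{\alpha_3}$. If $\nu\to\infty$, this is the upper case of Lemma A.2, with scale $\ell v_n$.

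Let $\nu$ be constant, and put $D_j=\|X_j\|^2$. Since $b>2$, the argument for (A.11) gives
$$\sum_jF(R_j)=\sum_je^{D_j/b}+O_{\mathbb P}(\sqrt n).$$
Moreover, $\mathbb P(e^{D_1/b}>z)\sim C(\log z)^{\nu/2-1}z^{-(2a+1)}$ as $z\to\infty$. If $a\le1/2$, then $e^{D_1/b}$ has infinite variance and lies in the domain of attraction of $V_{2a+1}$, see [12, Section XVII.5]. The norming constants are then of larger order than $\sqrt n$, and the claim follows.

If $a>1/2$, put $F_0(r)=e^{r/b}-\lambda r$, with $\lambda$ chosen so that $\mathbb E[D_1F_0'(D_1)]=0$. Using $\sum_jR_j=n\nu$, (A.4) and a second order Taylor expansion, we get
$$\sum_jF(R_j)=\lambda n\nu+\sum_jF_0(D_j)+2\sum_jF_0'(D_j)X_j^\top\Delta_n\tilde X_j+O_{\mathbb P}(1).$$
By spherical symmetry and the choice of $\lambda$, $\mathbb E[F_0'(D_1)X_1\tilde X_1^\top]=0$. The law of large numbers and (A.4) show that the last sum is $o_{\mathbb P}(\sqrt n)$. Since $b>4$, the variance of $F_0(D_1)$ is finite and positive, and the central limit theorem completes the proof. ∎
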